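# Decentralized Frequency Control for Multi-Area Power Systems: Global Stability and a Sharp Local Reserve Condition for Transient Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier-based frequency controller protects a power system only while its barrier conditions can be met within the generation limits. The stability and safety theorems of Mo and Liu (2025) assume that this is so along the whole trajectory. We remove that assumption by adding a local flow limiter and an anti-windup term to their controller. The model is their linearized multi-area system, with known net loads strictly inside the capacity limits. For constant loads, the optimal equilibrium is globally asymptotically stable, and the time spent outside the safe band has an explicit bound. For a common band, safety holds for all time from a product of explicit planar sets, also under time-varying loads. This requires that each area's reserve exceed a closed-form threshold and that its nominal state lie inside its set. As the barrier gain grows, the threshold and the sets converge to the best that any controller can guarantee from an area's own data. On any given network with constant loads, an explicit local increase in capacity makes the controller safe from every state that a centralized controller could keep safe without it.

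**Key words:** Distributed control, frequency regulation, transient frequency safety, input saturation.

## 1 Introduction

Frequency regulation in an interconnected grid must restore the frequency and the net tie-line power of every control area after a disturbance. When inertia is low, the transient matters too, since an excursion from the safe band can trip protection.

Feedback optimization (FO) handles the steady-state task and can respect generation limits throughout the transient [2]. Control barrier functions (CBFs) [3] handle the band. Zhang and Cortés [4] obtained distributed controllers that keep it invariant and preserve stability, without input limits. Mo and Liu [1] combined an FO-based controller with a CBF safety corrector that includes those limits.

The theorems in [1] rest on a *feasibility hypothesis*: the corrector's quadratic program must be solvable at every time [1, Assumption 1]. This is a property of the unknown closed-loop trajectory. It can fail for a trajectory that starts safe and feasible, and the frequency can then leave the band. In addition, the stability proof in [1] uses a sign inequality that fails at some feasible states. Section 6 exhibits both facts.

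Later work does not remove the hypothesis. The local filters of [5,6] approximate an ideal filter, and [6] bounds the resulting violations, including those caused by saturation. In [7], detailed grid models are certified over a finite horizon by offline reachability analysis. Stability tests for filtered linear systems are given in [8] as matrix inequalities for the whole system. The survey [9] lists feasibility under actuator limits and closed-loop stability among the open questions for frequency filters.

The closest guarantees of feasibility are compositional. Chen et al. [10] compute robust invariant polytopes for each bus under assume–guarantee contracts. Aschenbruck et al. [11] compute admissible and maximal robust invariant sets for each node. Both treat neighboring *angles* as bounded disturbances. We follow this decomposition idea, but describe an area by its frequency and net tie-line power and let the frequency band itself be the contract. The local problem can then be solved exactly.

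For the model of [1], with known net loads strictly inside the capacity limits, our contributions are the following.

(1) For constant loads, we prove global asymptotic stability without the feasibility hypothesis, for all positive barrier gains (Theorem 2). We also bound the recovery time explicitly, a question left open in [1] (Theorem 3).

(2) For a common band of width $\Delta$, we prove that feasibility and safety persist from an explicit set of initial states, for time-varying loads and arbitrary admissible references (Theorem 3). Each area needs a reserve above $\rho_i\Delta$ and a nominal state inside its set. As the barrier gain grows, $\rho_i$ tends to

$$
\rho_i^*=\begin{cases}\sqrt{M_iB_i}\,\exp\!\Big(-\dfrac{\zeta_i(\pi/2+\arcsin\zeta_i)}{\sqrt{1-\zeta_i^2}}\Big),&\zeta_i<1,\\[2mm] 0,&\zeta_i\ge1,\end{cases}\qquad \zeta_i=\frac{D_i}{2\sqrt{M_iB_i}}. \tag{1}
$$

Here $M_i$, $D_i$ and $B_i$ are the area's inertia, damping and total tie-line sensitivity.

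(3) We prove that no guarantee based on an area's own data can have a smaller threshold or a larger set than the limiting ones (Theorem 4). On a given network with constant loads, extra capacity $\sqrt{2M_iB_i}\,\Delta$ in each direction suffices to match every centralized controller (Corollary 1).

Two further ideas are borrowed. Building a barrier from a maximal braking maneuver is standard [3]. Dissipation inequalities in the time derivatives of the port variables are known as $\delta$-passivity or Krasovskii passivity [12,13], and related arguments were applied to primal–dual dynamics in [14]. What we add to the latter is a storage function for the saturated corrector and an anti-windup term that matches it.

Sections 2 and 3 give the problem and the tools. Section 4 constructs the controller, Section 5 analyzes it, Section 6 solves an example, and Section 7 concludes.

*Notations:* Let $\operatorname{clip}(x;l,u)=\min\{\max\{x,l\},u\}$. This map is nondecreasing in each argument, is 1-Lipschitz for the maximum norm, and commutes with a common shift of its arguments. We write $x_\pm=\max\{\pm x,0\}$, and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$. For $p$ in a compact interval $I$, the projection $[\sigma]_{I,p}$ is zero if $p$ is an endpoint and $\sigma$ points out of $I$, and is $\sigma$ otherwise. The area index is dropped when only one area is involved.

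## 2 Problem Formulation

### 2.1 Power Network Model

Let $N\ge2$ areas be joined by a connected graph with line sensitivities $B_{ij}=B_{ji}>0$ and Laplacian $L$. Let $\mathcal N_i$ be the neighbors of area $i$ and $B_i=\sum_{j\in\mathcal N_i}B_{ij}$. Area $i$ has frequency deviation $w_i$, generation $P_i\in\mathcal P_i=[\underline P_i,\overline P_i]$, net load $d_i$ and net tie-line power $\varphi_i$. With $M_i,D_i>0$,

$$
M_i\dot w_i=P_i-d_i-D_iw_i-\varphi_i,\qquad \dot\varphi_i=\sum_{j\in\mathcal N_i}B_{ij}(w_i-w_j). \tag{2}
$$

This is the model of [1], with the reduced angles replaced by the equivalent coordinates $\varphi=L\theta\in\mathbf 1^\perp$.

**Assumption 1.** Each $d_i(t)$ is measurable, is known to area $i$, and lies in a known interval $[\underline d_i,\overline d_i]\subset(\underline P_i,\overline P_i)$.

This assumption is in force throughout. For a constant load one may take $\underline d_i=\overline d_i=d_i$. Strictness is also needed in [1], because a load at a capacity limit produces a half-line of equilibria there. The *reserve* of area $i$ is

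$$R_i=(\overline P_i-\overline d_i)+(\underline d_i-\underline P_i)>0 .$$

### 2.2 Control Targets

The safe band is $\mathcal W=[\underline w,\overline w]$ with $\underline w<0<\overline w$. Put $\Delta=\overline w-\underline w$ and $w_\circ=\min\{\overline w,-\underline w\}$. The targets are those of [1].

- *(i) Steady-state optimality.* For constant loads, $w\to0$, $\varphi\to0$, and $P$ tends to the solution of
$$\min\ \sum_i\big(\tfrac12a_iP_i^2+b_iP_i\big)\quad\text{s.t.}\quad P_i=d_i,\ \ P_i\in\mathcal P_i, \tag{3}$$
where $a_i>0$.
- *(ii) Transient safety.* Frequencies stay in $\mathcal W$, or return to it in finite time.
- *(iii) Capacity limits.* $P_i(t)\in\mathcal P_i$ at all times.
- *(iv) Locality.* Each area uses only its own data and measurements.

If the areas have different bands, take $\mathcal W$ to be their intersection. The proofs of Theorems 1, 2 and 3(b) also apply unchanged to area-dependent bands.

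## 3 Preliminaries

### 3.1 Projected Dynamical System

**Lemma 1** ([15]). *Let $\mathcal Z$ be a nonempty closed convex subset of a Euclidean space, and let $F$ be a Lipschitz vector field on $\mathcal Z$. The system obtained by projecting $F$ onto the tangent cones of $\mathcal Z$ has a unique locally absolutely continuous solution on $[0,\infty)$ from each point of $\mathcal Z$.*

The next lemma is a scalar form of the known passivity of projected dynamics in the differentiated variables.

**Lemma 2.** *Let $0\in I$, let $\sigma(t)$ be locally Lipschitz, and let $p(t)\in I$ solve $\dot p=[\sigma]_{I,p}$. Then $\dot p\sigma=\dot p^2$ and $p\dot p\le p\sigma$ almost everywhere, and*

$$\int_0^T\dot p\,\dot\sigma\,dt\ge-\tfrac12\sigma(0)^2\qquad\text{for all }T\ge0 .$$

*Proof:* The first two claims follow from the definition of the projection. Put $p_h(t)=(p(t+h)-p(t))/h$, and define $\sigma_h$ likewise. The difference $\sigma-\dot p$ lies in the normal cone of $I$ at $p$, and normal cones are monotone. Hence $\frac{d}{dt}\frac12p_h^2\le p_h\sigma_h$, which gives

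$$\int_0^Tp_h\sigma_h\,dt\ge-\tfrac12p_h(0)^2\ge-\tfrac12\max_{[0,h]}\sigma^2 .$$

Let $h\downarrow0$ and use dominated convergence. ∎

### 3.2 Set Invariance and Safety

We use the following version of Nagumo's theorem [16].

**Lemma 3.** *Let $\mathcal C=\{v:h_m(v)\ge0\ \forall m\}$, where the finitely many $h_m$ are concave, $C^1$, and all positive at some point. Let $F(t,v)$ be measurable in $t$ and Lipschitz in $v$, uniformly in $t$. Suppose $\nabla h_m(v)^\top F(t,v)\ge0$ whenever $v\in\mathcal C$ and $h_m(v)=0$. Then solutions of $\dot v=F(t,v)$ that start in $\mathcal C$ stay in $\mathcal C$.*

*Proof:* Let $\pi$ be the point of $\mathcal C$ nearest to $v$. Then $v-\pi$ is a nonnegative combination of the vectors $-\nabla h_m(\pi)$ with $h_m(\pi)=0$. Therefore

$$\tfrac12\tfrac d{dt}|v-\pi|^2=(v-\pi)^\top F(t,v)\le(v-\pi)^\top\big(F(t,v)-F(t,\pi)\big),$$

and Grönwall's inequality applies. ∎

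## 4 Distributed Frequency Control Method

We keep the two layers of [1] and make one addition to each.

### 4.1 FO-Based Controller Design

The reference $P_i^r\in\mathcal P_i$ and the multiplier $\xi_i$ evolve by

$$
\dot P_i^r=[\sigma_i]_{\mathcal P_i,P_i^r},\qquad \sigma_i=-a_iP_i^r-b_i-\xi_i-w_i,\qquad \dot\xi_i=P_i^r-d_i+\chi_i . \tag{4}
$$

The controller of [1] has $\chi_i=0$. Our anti-windup term $\chi_i$ is defined in Section 4.3.

### 4.2 Safety Corrector Design

For a gain $\beta_i>0$, the CBF conditions of [1] are

$$\beta_i(\underline w-w_i)\le\dot w_i\le\beta_i(\overline w-w_i). \tag{5}$$

They are equivalent to $P_i\in[l_i,u_i]$, where

$$l_i=d_i+D_iw_i+\varphi_i+\beta_iM_i(\underline w-w_i),\qquad u_i=l_i+\beta_iM_i\Delta .$$

The feasibility hypothesis says that $\mathcal K_i=[l_i,u_i]\cap\mathcal P_i$ is never empty.

Feasibility is lost when the tie-line power becomes too large. The largest export that an area can always sustain at $\underline w$, and its counterpart at $\overline w$, are

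$$\overline\varphi=\overline P-\overline d-D\underline w,\qquad \underline\varphi=\underline P-\underline d-D\overline w .$$

Note that $\overline\varphi-\underline\varphi=R+D\Delta$. An area running at $\underline w+y$ keeps increasing its export if its neighbors run at $\underline w$. It must therefore brake before the export reaches $\overline\varphi$. The margin it needs is the *braking curve* $\Phi(y)$.

Let $\beta\in[D/M,\infty]$, $\psi_0=B/\beta$ and $Q(\psi)=\psi^2-D\psi+MB$, so that $Q(\psi_0)>0$. Define $\Phi$ as the maximal solution, in the region $G>0$, of

$$
\Phi'(y)=\max\Big\{\psi_0,\ \frac{MBy}{G(y)}\Big\},\qquad G(y)=R+Dy-\Phi(y),\qquad\Phi(0)=0 . \tag{6}
$$

If $Q>0$ on $[\psi_0,\infty)$, set

$$
\rho=\sqrt{Q(\psi_0)}\,\exp\Big(-\frac D2\int_{\psi_0}^\infty\frac{d\psi}{Q(\psi)}\Big), \tag{7}
$$

and otherwise set $\rho=0$. A star denotes the case $\beta=\infty$. Evaluating the integral in that case gives (1).

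**Lemma 4.** *(a) $\Phi$ is $C^1$, strictly increasing and convex, and its domain is $[0,R/\rho)$, where $R/0=\infty$. If $\rho>0$, then $G(y)\to0$ as $y\to R/\rho$.*

*(b) For finite $\beta$, put $\kappa=\beta M-D+B/\beta$. Then $R/\kappa<R/\rho$, and $\Phi(y)=By/\beta$ on $[0,R/\kappa]$.*

*(c) As $\beta\to\infty$, we have $\rho\to\rho^*$, and $\Phi\to\Phi^*$ uniformly on compact subsets of $[0,R/\rho^*)$.*

*Proof:* On the line $\Phi=\psi_0y$ we have $\psi_0G-MBy=\psi_0R-Q(\psi_0)y$. So this line solves (6) up to $y_0=\psi_0R/Q(\psi_0)$, where $G=MBR/Q(\psi_0)>0$. For finite $\beta$, $y_0=R/\kappa$.

Let $\psi_1\in(\psi_0,\infty]$ be the first zero of $Q$ beyond $\psi_0$. For $\psi\in[\psi_0,\psi_1)$, define

$$
G=\frac{MBR}{\sqrt{Q(\psi_0)Q(\psi)}}\exp\Big(\frac D2\int_{\psi_0}^{\psi}\frac{ds}{Q(s)}\Big),\qquad y=\frac{\psi G}{MB},\qquad\Phi=R+Dy-G . \tag{8}
$$

Differentiation gives $dG/d\psi=(D-\psi)G/Q$ and $dy/d\psi=G/Q>0$. Hence $d\Phi/dy=\psi=MBy/G$. Thus (8) continues the solution from $y_0$ with increasing slope.

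If $\psi_1<\infty$, then $y\to\infty$ as $\psi\to\psi_1$. If $\psi_1=\infty$, then $G\to0$ and $y\to R/\rho$. This proves (a) and (b).

For $\zeta<1$, formula (7) is continuous at $\psi_0=0$. For $\zeta\ge1$, $Q$ has a positive zero, so $\rho=0$ for small $\psi_0$. The convergence of $\Phi$ follows from continuous dependence of (6) on $\psi_0$. ∎

Suppose $R>\rho\Delta$, so that $\Phi$ is defined on $[0,\Delta]$. With $\hat w=\operatorname{clip}(w;\underline w,\overline w)$, define

$$\overline g(w,\varphi)=\overline\varphi-\varphi-\Phi(\hat w-\underline w),\qquad \underline g(w,\varphi)=\varphi-\underline\varphi-\Phi(\overline w-\hat w),$$

$$\mathcal S=\{(w,\varphi):\ w\in\mathcal W,\ \overline g\ge0,\ \underline g\ge0\}.$$

Convexity gives $\Phi(y)+\Phi(\Delta-y)\le\Phi(\Delta)$, so everywhere

$$\overline g+\underline g\ge G(\Delta)>0. \tag{9}$$

**Definition 1.** Area $i$ is *adequate* for a finite gain $\beta_i\ge D_i/M_i$ if

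- (R1) $R_i>\rho_i\Delta$, and
- (R2) $\overline g_i(0,0)>0$ and $\underline g_i(0,0)>0$.

By (9), (R1) implies (R2) when $\underline w=-\overline w$ and $\overline P_i-\overline d_i=\underline d_i-\underline P_i$.

An adequate area may run the *flow limiter*

$$P_i^f=\operatorname{clip}\big(P_i^r;\ \overline P_i-k_i\underline g_i,\ \underline P_i+k_i\overline g_i\big), \tag{10}$$

with any gain $k_i$ such that

$$k_i\min\{G_i(\Delta),\ \overline g_i(0,0),\ \underline g_i(0,0)\}\ge\overline P_i-\underline P_i. \tag{11}$$

By (9), the two limits in (10) are correctly ordered. An area without a limiter sets $P_i^f=P_i^r$ and $k_i=0$, and may use any $\beta_i>0$. In both cases the applied input is

$$P_i=\operatorname{clip}\big(\operatorname{clip}(P_i^f;l_i,u_i);\ \underline P_i,\overline P_i\big). \tag{12}$$

This input is always defined and lies in $\mathcal P_i$. If $\mathcal K_i\ne\emptyset$, it is the point of $\mathcal K_i$ nearest to $P_i^f$.

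### 4.3 Closed-Loop System

Fix $w$ and $P^r$, and put $s^\circ=P^r-d-Dw$. Consider the values $s$ of the tie-line power at which neither (10) nor the inner clip in (12) alters $P^r$. They form the possibly empty interval $J=[j^-,j^+]$, where

$$
\begin{aligned}
j^-&=\max\{s^\circ-\beta M(\overline w-w),\ (\overline P-P^r)/k-\underline g(w,0)\},\\
j^+&=\min\{s^\circ+\beta M(w-\underline w),\ \overline g(w,0)-(P^r-\underline P)/k\}.
\end{aligned}
$$

The second entries are omitted when there is no limiter. Define

$$
q=\frac{\operatorname{clip}(s^\circ;j^-,j^+)-\operatorname{clip}(\varphi;j^-,j^+)}{M}=\frac1M\int_\varphi^{s^\circ}\mathbf 1_J(s)\,ds, \tag{13}
$$

$$f=P-d-Dw-\varphi,\qquad\chi=q-f/M. \tag{14}$$

The closed loop consists of (2), (4) and (10)–(14). Its state is $z=(\varphi,w,P^r,\xi)$, which lies in $\mathcal Z=\mathbf 1^\perp\times\mathbb R^N\times\prod_i\mathcal P_i\times\mathbb R^N$. Each area measures only $w_i$, $\varphi_i$ and $d_i$, so targets (iii) and (iv) hold by construction.

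**Remark 1.** Suppose there is no limiter, $w\in\mathcal W$ and $\mathcal K\neq\emptyset$. Then

$$Mq=\operatorname{clip}\big(s^\circ-\varphi;\ \beta M(\underline w-w),\ \beta M(\overline w-w)\big)=f,$$

so $\chi=0$. Hence every trajectory of [1] that starts in the band and satisfies the feasibility hypothesis is a trajectory of our closed loop without limiters. Theorem 2 therefore also gives a complete convergence proof for those trajectories.

## 5 Closed-Loop Performance Analysis

In Sections 5.1–5.3 the loads are constant, and limiters run in an arbitrary, possibly empty, set of adequate areas.

### 5.1 Existence and Uniqueness

**Theorem 1.** *For constant loads and every $z(0)\in\mathcal Z$, the closed loop has a unique solution on $[0,\infty)$.*

*Proof:* Each $\Phi_i$ in use is Lipschitz on $[0,\Delta]$. The unprojected vector field is built from these functions, affine maps, maxima and minima, so it is globally Lipschitz. Lemma 1 applies. ∎

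### 5.2 Optimality

**Lemma 5.** *Let $\xi_{e,i}=-a_id_i-b_i$. Then $(d,\xi_e)$ is the primal–dual solution of (3), and $z_e=(0,0,d,\xi_e)$ is an equilibrium. Near $z_e$ we have $P=P^r$ and $\chi=0$, and the projection in (4) is inactive.*

*Proof:* Since $d_i$ is interior to $\mathcal P_i$, the optimality conditions are $P_i=d_i$ and $a_iP_i+b_i+\xi_i=0$, and the projection is inactive near $z_e$. At $z_e$, (11) gives $j^-<0<j^+$, while $s^\circ=\varphi=0$. Hence $s^\circ,\varphi\in J$ near $z_e$. There $P=P^r$ and $Mq=s^\circ-\varphi=f$. Substitution shows that $z_e$ is an equilibrium. ∎

### 5.3 Stability

Put $p=P^r-d$. Regard $f$ as a function $f(w,s,p)$, where $s$ is the tie-line power. Introduce the local constants

$$\mu=\min\{D,\beta M\},\qquad\Lambda=1+k,\qquad c=\frac{\mu}{2\Lambda},\qquad\nu=1+\frac{\overline P-\underline P}{\beta Mw_\circ}.$$

**Lemma 6.** *(a) The function $f$ is Lipschitz, $f+Dw+s$ is bounded, and $f+\mu w$ is nonincreasing in $w$. Moreover, $f$ is nonincreasing and $\Lambda$-Lipschitz in $s$, and nondecreasing and 1-Lipschitz in $p$.*

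*(b) $f(0,0,0)=0$, and $1/\nu\le-f(0,s,0)/s\le\Lambda$ for $s\ne0$.*

*(c) $|q|\le|f|/M$.*

*Proof:* Shifting the clips in (12) by $m=d+Dw+s$ gives

$$f=\operatorname{clip}\Big(\operatorname{clip}\big(P^f-m;\ \beta M(\underline w-w),\ \beta M(\overline w-w)\big);\ \underline P-m,\ \overline P-m\Big). \tag{15}$$

By (10), $P^f$ is nonincreasing in $w$, nonincreasing and $k$-Lipschitz in $s$, and nondecreasing and 1-Lipschitz in $p$. The properties of the clip map now give (a).

Lemma 5 gives $f(0,0,0)=0$, so the upper bound in (b) follows from (a). Let $w=p=0$ and $s>0$. Then $P^f\le d$, and (15) yields

$$-f\ge\max\big\{\min\{s,\beta Mw_\circ\},\ s-(\overline P-\underline P)\big\}\ge s/\nu .$$

The case $s<0$ is symmetric.

For (c), note that $f(w,s,p)=s^\circ-s$ for $s\in J$. If $q>0$, let $s_1$ be the left endpoint of $J\cap[\varphi,s^\circ]$. Then $f(w,\varphi,p)\ge f(w,s_1,p)=s^\circ-s_1\ge Mq$. The case $q<0$ is symmetric. ∎

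The storage function of an area is

$$H(w,\varphi,p)=\frac1M\int_\varphi^\infty f_+(w,s,p)\,ds+\frac1M\int_{-\infty}^\varphi f_-(w,s,p)\,ds .$$

By Lemma 6(a), the integrands vanish outside a locally uniformly bounded part of their ranges. So $H$ is finite, nonnegative and locally Lipschitz.

**Lemma 7.** *Along closed-loop solutions, almost everywhere,*

$$\dot H\le-c\,\dot w^2-\dot w\dot\varphi+q\,\dot p. \tag{16}$$

*Proof:* Clearly $\partial_\varphi H=-f/M=-\dot w$.

For fixed $(w,s)$, the map $p\mapsto f$ is piecewise affine. Except at finitely many $p$, its slope is $\mathbf 1_J(s)$. Since $f=s^\circ-s$ on $J$, for almost every $p$ we have

$$\partial_pf_+=\mathbf 1_J(s)\mathbf 1_{\{s<s^\circ\}},\qquad\partial_pf_-=-\mathbf 1_J(s)\mathbf 1_{\{s>s^\circ\}}.$$

Fubini's theorem, (13) and the continuity of $q$ give $\partial_pH=q$.

Both partial derivatives are jointly continuous. At a time $t$ where $H$ and $p$ are differentiable along the solution, it follows that

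$$\dot H=-\dot w\dot\varphi+q\dot p+\lim_{h\downarrow0}\Theta(h)/h,$$

where $\Theta(h)=H(w(t+h),\varphi(t),p(t))-H(w(t),\varphi(t),p(t))$.

Let $f_0=M\dot w(t)$. If $f_0=0$, then $\Theta(h)=o(h)$. Suppose $f_0>0$, and let $h$ be small. At both $w(t)$ and $w(t+h)$, the function $f$ is positive for all $s\le\varphi(t)+f_0/(2\Lambda)$, so the integrals of $f_-$ vanish.

Passing from $w(t)$ to $w(t+h)>w(t)$ increases $f_+$ nowhere. On $[\varphi(t),\varphi(t)+f_0/(2\Lambda)]$ it decreases $f_+$ by at least $\mu(w(t+h)-w(t))$. Thus

$$\Theta(h)\le-\frac{\mu f_0}{2\Lambda M}\big(w(t+h)-w(t)\big)=-c\,\dot w^2h+o(h).$$

The case $f_0<0$ is symmetric. ∎

Let $U=\frac12\varphi^\top L^\dagger\varphi$, where $L^\dagger$ is the pseudoinverse, and define

$$E=\tfrac12w^\top Lw+\sum_i\big(H_i+\tfrac12p_i^2+\tfrac12\sigma_i^2\big),\qquad\gamma=\max_i\frac{\nu_i}{\mu_i}\max\Big\{2+2a_i,\ \frac2{a_i},\ \frac{1+M_i^2}{c_i}\Big\}.$$

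Write $U_0$ and $E_0$ for the initial values of $U$ and $E$.

**Theorem 2 (Global Stability).** *Let Assumption 1 hold with constant loads, and let limiters run in any set of adequate areas, possibly none. Then $z_e$ is globally asymptotically stable on $\mathcal Z$, whether or not the sets $\mathcal K_i$ become empty. Every solution converges exponentially, has $P=P^r$ after a finite time, and satisfies*

$$\sum_ic_i\|w_i\|_2^2\le U_0+2\gamma E_0. \tag{17}$$

*Proof:* By (4) and (14),

$$\dot\sigma_i=-a_i\dot p_i-p_i-q_i. \tag{18}$$

*Step 1: $\dot w$ and $\dot p$ are square integrable.* Lemma 2 and (18) give

$$\int_0^Tq_i\dot p_i\,dt\le\tfrac12p_i(0)^2+\tfrac12\sigma_i(0)^2-a_i\int_0^T\dot p_i^2\,dt .$$

Also, $\sum_i\dot w_i\dot\varphi_i=\frac d{dt}\frac12w^\top Lw$. Summing (16) over the areas and integrating, we obtain

$$\sum_i\big(c_i\|\dot w_i\|_2^2+a_i\|\dot p_i\|_2^2\big)\le E_0. \tag{19}$$

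*Step 2: $p$ is square integrable.* Multiply (18) by $p$ and use $\dot p\sigma=\dot p^2$ to get

$$p^2=-\frac d{dt}\Big(p\sigma+\frac a2p^2\Big)+\dot p^2-pq .$$

By Lemma 6(c), $|pq|\le\frac12p^2+\frac12\dot w^2$. By Lemma 2, for almost every time,

$$p\sigma+\tfrac a2p^2\ge p\dot p+\tfrac a2p^2\ge-\dot p^2/(2a).$$

By (19), there is a sequence of such times $T_n\to\infty$ with $\dot p(T_n)\to0$. Integrating up to $T_n$ and passing to the limit yields

$$\|p\|_2^2\le(1+a)\big(p(0)^2+\sigma(0)^2\big)+2\|\dot p\|_2^2+\|\dot w\|_2^2. \tag{20}$$

*Step 3: $w$ is square integrable.* Pass from $f(w,\varphi,p)$ to $f(w,\varphi,0)$ and then to $f(0,\varphi,0)$. Lemma 6 shows that

$$M\dot w=\tau p-\hat\mu w-\lambda\varphi, \tag{21}$$

with bounded time-dependent coefficients $\tau\in[0,1]$, $\hat\mu\ge\mu$ and $\lambda\in[1/\nu,\Lambda]$. Multiplying by $w/\lambda$ and using Young's inequality gives

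$$w\varphi\le-cw^2+\frac\nu\mu\big(p^2+M^2\dot w^2\big).$$

Since $\varphi\perp\mathbf 1$, we have $\dot U=\sum_iw_i\varphi_i$. Summing, integrating, and inserting (20) and (19) proves (17).

*Step 4: convergence.* By (21), $\varphi\in L^2$. Also $\dot\varphi=Lw\in L^2$. Thus $w$, $\varphi$ and $p$ are square integrable together with their derivatives, so they tend to zero.

The projection is therefore eventually inactive, and from then on $\sigma=\dot p\in L^2$. By (18), $\dot\sigma\in L^2$. Hence $\sigma\to0$ and $z\to z_e$.

*Step 5: stability.* By Lemma 5, the closed loop is linear in $z-z_e$ near $z_e$. There the positive definite function

$$V=U+\tfrac12\sum_i\big(M_iw_i^2+p_i^2+(\xi_i-\xi_{e,i})^2\big),$$

which is the one used in [1], satisfies $\dot V=-\sum_i(D_iw_i^2+a_ip_i^2)\le0$. So $z_e$ is Lyapunov stable.

By Step 4, the linear system is also attractive, and hence exponentially stable. Every solution eventually stays in the region where the closed loop equals this linear system. ∎

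### 5.4 Transient Frequency Safety

In the remaining proofs we write $y=w-\underline w$ and $x=\overline\varphi-\varphi$. Then (2) gives

$$M\dot y=x-Dy+(P-d)-(\overline P-\overline d). \tag{22}$$

Changing the signs of $w,\varphi,P,P^r,d$ exchanges upper and lower limits. We call the resulting statements *mirror images*.

**Theorem 3 (Transient Frequency Safety).** *Let Assumption 1 hold.*

*(a) Suppose every area is adequate and applies (10)–(12). The loads may vary in time, and the references $P_i^r(t)\in\mathcal P_i$ may be any measurable signals. If $(w_i(0),\varphi_i(0))\in\mathcal S_i$ for all $i$, then for all $i$ and $t\ge0$,*

$$(w_i(t),\varphi_i(t))\in\mathcal S_i,\qquad w_i(t)\in\mathcal W,\qquad\mathcal K_i(t)\neq\emptyset .$$

*(b) In the setting of Theorem 2, and from any initial state, each $w_i$ stays in $\mathcal W$ after a finite time. The total time it spends outside $\mathcal W$ is at most*

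$$T_i=\frac{U_0+2\gamma E_0}{c_iw_\circ^2}.$$

*If $\mathcal K_i$ is never empty, then $w_i$ approaches $\mathcal W$ monotonically, enters it by time $T_i$, and never leaves it.*

*Proof:* (a) Consider a state in $\prod_i\mathcal S_i$ and one area. Since $x\ge\Phi(y)\ge0$ and $\beta M\ge D$,

$$\overline P-l\ge x+(\beta M-D)y\ge0 .$$

The mirror image is $u\ge\underline P$. Hence $\mathcal K\ne\emptyset$ and (5) holds. In particular, $\dot w\ge0$ at $\underline w$ and $\dot w\le0$ at $\overline w$.

Suppose $\overline g=0$, that is, $x=\Phi(y)$. Then (10) gives $P^f\le\underline P$, so $P=\max\{\underline P,l\}$. By (22),

$$M\dot y\le-\min\{G(y),\ \beta My\}.$$

By (6), $\Phi'(y)\min\{G(y),\beta My\}=MBy$. All neighbors have $w_j\ge\underline w$, so $\dot\varphi\le By$. Therefore

$$\frac d{dt}\big(\overline\varphi-\varphi-\Phi(y)\big)\ge-By+By=0 .$$

The case $\underline g=0$ is the mirror image. Extend each $\Phi_i$ beyond $[0,\Delta]$ by its tangent lines. Then $\prod_i\mathcal S_i$ is described by concave $C^1$ constraints that are positive at the origin, and Lemma 3 applies.

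(b) The first claim follows from $w\to0$. Outside $\mathcal W$ we have $|w_i|>w_\circ$, so (17) gives the bound $T_i$. If $\mathcal K_i$ is never empty, (5) holds throughout. This gives monotone approach and invariance, so the entry time equals the total time outside $\mathcal W$. ∎

**Remark 2.** Part (a) extends to the flows $\varphi_i=\sum_jB_{ij}\sin(\theta_i-\theta_j)$, with $\dot\theta=w$, if all line angles start in $(-\pi/2,\pi/2)$ and $\sum_m\overline\varphi_m<\min B_{ij}$. While the angles stay in that range, (2) holds with time-varying weights in $[0,B_{ij}]$, and the proof is unchanged. Suppose the range is first left when $\theta_i-\theta_j=\pi/2$ on some line. Summing $\varphi_m$ over $\{m:\theta_m\ge\theta_i\}$ at that time gives $B_{ij}\le\sum_m\overline\varphi_m$, a contradiction.

### 5.5 Sharpness of the Reserve Condition

**Definition 2.** Fix the data of one area. A state $(w,\varphi)\in\mathcal W\times\mathbb R$ is *indefensible* if there are

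- an adequate second area, joined to the first by a line of sensitivity $B$ and starting in its own set $\mathcal S_2$, and
- a load $d(t)\in\{\underline d,\overline d\}$ with at most one jump,

such that the first area, started at $(w,\varphi)$, leaves $\mathcal W$ under every pair of measurable inputs within the capacity limits.

The definition covers centralized controllers that know the future load.

**Theorem 4 (Necessity).** *Let Assumption 1 hold.*

*(a) Suppose $R>\rho^*\Delta$. Every state in $(\mathcal W\times\mathbb R)\setminus\mathcal S^*$ is indefensible. Conversely, given a compact subset of $\{w\in\mathcal W,\ \overline g^*>0,\ \underline g^*>0\}$, for all large finite $\beta$ condition (R1) holds and $\mathcal S$ contains that subset.*

*(b) Suppose $R<\rho^*\Delta$. There is $w^\dagger<\overline w$ such that every state with $w\in(w^\dagger,\overline w]$ is indefensible. Moreover, let the area face a neighboring frequency $\omega(t)$, so that $\dot\varphi=B(w-\omega)$. For every initial state and every causal control law with values in $\mathcal P$, some piecewise constant $\omega(t)\in\mathcal W$ and admissible load force $w$ out of $\mathcal W$.*

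*Proof:* *Step 1: a stiff neighbor.* Take any $R'\ge R$ with $R'>\rho^*\Delta$. Let $\Phi$ and $G$ be given by (6) with $\beta=\infty$ and reserve $R'$. Suppose $\omega\equiv\underline w$ and

$$x(0)<\Phi(y(0)). \tag{23}$$

Let $d=\underline d$ on $[0,T)$ and $d=\overline d$ afterwards. We show that, for a suitable $T$ independent of the input, no input keeps $y$ in $[0,\Delta]$.

Suppose some input does. Then $\dot x=-By\le0$. If $x(0)<0$, take $T=0$. Otherwise put $e=\Phi(y)-x$. On $[0,T)$, (22) gives $M\dot y\ge x-Dy-R'=-e-G(y)$, and hence

$$\dot e=\frac{MBy}{G}\,\dot y+By\ge-\frac{By}{G}\,e .$$

If $x(T)\ge0$, then $\int_0^TBy\,dt\le x(0)$. So on $[0,T]$,

$$\Phi'(\Delta)\,y\ge\Phi(y)\ge e\ge e_1:=e(0)\exp\Big(-\frac{x(0)}{\min_{[0,\Delta]}G}\Big)>0 .$$

Integration gives $BTe_1\le\Phi'(\Delta)x(0)$. Fix $T$ so large that this fails.

In both cases $x(T)<0$. For $t\ge T$, (22) then gives $M\dot y\le x(T)<0$, which contradicts $y\ge0$. The mirror image treats $\omega\equiv\overline w$ and

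$$\varphi(0)-\underline\varphi<\Phi(\Delta-y(0)). \tag{24}$$

*Step 2: a finite neighbor.* Assume (23). Give the second area the data

$$M_2=n^4,\qquad D_2=1,\qquad \underline d_2=\overline d_2=0,\qquad\mathcal P_2=[-n^3,n^3],\qquad\beta_2=n^{-2},$$

and the initial state $(\underline w,-\varphi(0))$. Then $\kappa_2=O(n^2)$, so Lemma 4(b) gives $\Phi_2(y)=Bn^2y$ on $[0,\Delta]$ for large $n$. Since $\overline\varphi_2,-\underline\varphi_2\ge n^3$, the second area is adequate and starts in $\mathcal S_2$ for large $n$.

Use the load of Step 1, and suppose that for every large $n$ some inputs keep $w$ in $\mathcal W$. By Grönwall's inequality, $w_2$ and $\varphi$ are bounded on compact time intervals, uniformly in $n$. Hence $\dot w_2=O(1/n)$ there, and $w_2\to\underline w$ locally uniformly.

Along a subsequence, $(w,\varphi)$ converges locally uniformly, and the first area's input converges weak-$*$ to an input with values in $\mathcal P$. The limit contradicts Step 1. Thus (23), and likewise (24), implies that the state is indefensible.

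*Step 3: part (a).* Take $R'=R$. Every state in $(\mathcal W\times\mathbb R)\setminus\mathcal S^*$ satisfies (23) or (24). The converse statement follows from Lemma 4(c).

*Step 4: part (b).* Indicate the reserve by a subscript. Equation (6) is homogeneous, so $G_{R'}(y)=R'G_1(y/R')$. By Lemma 4(a), as $R'\downarrow\rho^*\Delta$,

$$\Phi_{R'}(\Delta)\to\rho^*\Delta+D\Delta>R+D\Delta .$$

Choose $R'>\rho^*\Delta$ and $w^\dagger\in(\underline w,\overline w)$ with $\Phi_{R'}(w^\dagger-\underline w)>R+D\Delta$. Let $w\in(w^\dagger,\overline w]$. If $\varphi\ge\underline\varphi$, then $x\le R+D\Delta$ and (23) holds. Otherwise (24) holds.

For the last claim, first apply $\omega=\overline w$ and a constant load. If $w$ stayed in $[\underline w,w^\dagger]$ forever, then $\varphi\to-\infty$ and $\dot w\to\infty$, which is impossible. So $w$ either leaves $\mathcal W$ or reaches $(w^\dagger,\overline w]$. In the latter case, continue with the signals of Step 1. By causality, this does not alter the earlier trajectory. ∎

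**Remark 3.** Both parts of Definition 1 are sharp as $\beta\to\infty$, apart from equality cases. If $R>\rho^*\Delta$ and the origin is interior to $\mathcal S^*$, the area is adequate for large $\beta$. If the origin lies outside $\mathcal S^*$, the area's nominal state is itself indefensible.

Theorem 4 chooses the rest of the network adversarially. On one particular network, a centralized controller may do better. The next result limits its advantage.

**Corollary 1.** *Fix a network satisfying Assumption 1 with constant loads $d_i=\underline d_i=\overline d_i$. Let $\mathcal V$ be the set of states $(w,\varphi)$ from which some inputs $P_i(t)\in\mathcal P_i$ keep all frequencies in $\mathcal W$ forever. Move both capacity limits of each area outward by $\sqrt{2M_iB_i}\,\Delta$, and set*

$$\beta_i=D_i/M_i+(1+\sqrt2)\sqrt{B_i/M_i}.$$

*With the enlarged capacities, every area is adequate and $\mathcal V\subset\prod_i\mathcal S_i$. Hence the closed loop with all limiters running is safe and converges to $z_e$ from every state in $\mathcal V$.*

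*Proof:* Let $Z=\sqrt{MB}$, and define $x$ using the original capacities. Along a safe trajectory, $\dot x\le B(\Delta-y)$ and $M\dot y\le x$. While $x<0$, these inequalities give

$$\frac d{dt}\big(x^2+Z^2(\Delta-y)^2\big)=2x\dot x-2B(\Delta-y)M\dot y\ge0 .$$

If $x(0)<-Z\Delta$, then $x\le-\sqrt{x(0)^2-Z^2\Delta^2}$ forever, so $y\to-\infty$. Hence $x\ge-Z\Delta$ on $\mathcal V$.

The chosen gain satisfies $B/\beta\le(\sqrt2-1)Z$ and $\kappa\le2\sqrt2Z$. The enlarged reserve exceeds $2\sqrt2Z\Delta\ge\kappa\Delta$. By Lemma 4(b), (R1) holds and $\Phi\le(\sqrt2-1)Z\Delta$ on $[0,\Delta]$. The enlarged margin therefore satisfies

$$\overline g\ge x+\sqrt2Z\Delta-(\sqrt2-1)Z\Delta=x+Z\Delta .$$

This is nonnegative on $\mathcal V$ and positive at the origin. The mirror image treats $\underline g$. Theorems 2 and 3(a) complete the proof. ∎

## 6 Case Study

The following example is solved in closed form. Take two areas with

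$$M_i=1,\qquad D_i=B_{12}=\beta_i=2,\qquad a_i=b_i=1,\qquad d_i=\underline d_i=\overline d_i=0 .$$

Let $\mathcal W=[-0.1,0.1]$, $\mathcal P_1=[-0.5,0.5]$ and $\mathcal P_2=[-1,1]$. Then $[l_i,u_i]=[\varphi_i-0.2,\varphi_i+0.2]$. Start from

$$w=(-0.1,-0.1),\qquad\varphi=(0.5,-0.5),\qquad P^r=(0.5,-1),\qquad\xi=(-10,10).$$

### 6.1 The Controller of Mo and Liu

Both sets $\mathcal K_i$ are initially nonempty. Substitution verifies the following solution on $[0,2\pi]$. The references stay at their limits, $P_1=0.5$, $P_2=\varphi_2-0.2$, $w_2=-0.1$, and

$$w_1=-0.1+0.2e^{-t}\sin t,\qquad\varphi_1=-\varphi_2=0.7-0.2e^{-t}(\cos t+\sin t).$$

So $\mathcal K_1$ is empty for $t\in(3\pi/4,7\pi/4)$, and $w_1$ is below the band for $t\in(\pi,2\pi)$.

The proof of [1, Theorem 2] uses the inequality $w_i(P_i-P_i^r)\le0$. At $w_1=-0.05$, $\varphi_1=0$ and $P_1^r=0.5$, the program is feasible and gives $P_1=0.2$. The product is then $0.015>0$. This is why our proof uses the quadratic function of [1] only near $z_e$.

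### 6.2 The Proposed Controller

Here $\rho_i=e^{-\pi/2}\approx0.208$, $\rho_i^*=\sqrt2e^{-3\pi/4}\approx0.134$, and $\Phi_i(y)=y$ on $[0,\Delta]$. Both areas are adequate, with

$$\mathcal S_1=\{|w|\le0.1,\ |w+\varphi|\le0.6\},\qquad\mathcal S_2=\{|w|\le0.1,\ |w+\varphi|\le1.1\}.$$

The initial state lies in $\mathcal S_1\times\mathcal S_2$. With both limiters running, Theorems 2 and 3(a) give feasibility and safety for all time, and convergence to $z_e$. The capacities and barrier gains are the same as in Section 6.1.

## 7 Conclusion

Two local additions to the controller of [1] make its feasibility hypothesis unnecessary. For constant loads strictly inside the capacity limits, the closed loop is globally asymptotically stable. Under a local reserve condition, it is safe from an explicit set of initial states. In the limit of large barrier gain, neither the condition nor the set can be improved using an area's own data, apart from equality cases.

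As in [1], the analysis assumes known loads and parameters and direct actuation of generation. Convergence is proved only for constant loads and linear flows, and the recovery-time bound is not claimed to be tight.

## References

[1] X. Mo and T. Liu. Distributed frequency control for multi-area power systems considering transient frequency safety. arXiv:2509.07345, 2025.

[2] Z. Wang, F. Liu, S. H. Low, C. Zhao, and S. Mei. Distributed frequency control with operational constraints, part I: Per-node power balance. *IEEE Trans. Smart Grid*, 10(1):40–52, 2019.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Autom. Control*, 62(8):3861–3876, 2017.

[4] Y. Zhang and J. Cortés. Distributed transient frequency control for power networks with stability and performance guarantees. *Automatica*, 105:274–285, 2019.

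[5] E. Dall'Anese. Local safety filters for networked systems via two-time-scale design. arXiv:2603.03632, 2026.

[6] D. Ajeyemi and E. Dall'Anese. Decentralized control barrier function filters for frequency containment with inverters. arXiv:2611.34558, 2026.

[7] A. A. B. Albustami, A. F. Taha, and T. T. Johnson. Power system CBFs. arXiv:2606.02949, 2026.

[8] S. S. Mousavi, P. Mestres, and A. D. Ames. Stability analysis in multi-constraint safety filters for linear systems. arXiv:2606.15942, 2026.

[9] E. Dall'Anese, J. W. Simpson-Porco, F. Dörfler, S. Bolognani, and S. Dhople. Multi-time-scale control of power systems. arXiv:2610.36357, 2026.

[10] Y. Chen, J. Anderson, K. Kalsi, A. D. Ames, and S. H. Low. Safety-critical control synthesis for network systems with control barrier functions and assume-guarantee contracts. arXiv:1911.03452, 2019.

[11] T. Aschenbruck, W. Esterhuizen, and S. Streif. Transient stability analysis of power grids with admissible and maximal robust positively invariant sets. arXiv:2101.03882, 2021.

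[12] M. J. Fox and J. S. Shamma. Population games, stable games, and passivity. *Games*, 4(4):561–583, 2013.

[13] Y. Kawano, K. C. Kosaraju, and J. M. A. Scherpen. Krasovskii and shifted passivity-based control. *IEEE Trans. Autom. Control*, 66(10):4926–4932, 2021.

[14] D. Feijer and F. Paganini. Stability of primal–dual gradient dynamics and applications to network optimization. *Automatica*, 46(12):1974–1981, 2010.

[15] M.-G. Cojocaru and L. Jonker. Existence of solutions to projected differential equations in Hilbert spaces. *Proc. Amer. Math. Soc.*, 132(1):183–193, 2004.

[16] F. Blanchini. Set invariance in control. *Automatica*, 35(11):1747–1767, 1999.
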